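# Optimal Euclidean Tours Do Not Cross Unit Grid Segments: A Two-Vertex Reduction for the TSP and the Soft-Clustered Vehicle-Routing Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Heßler and Irnich showed that, in an optimal Euclidean tour through points of the square grid, the center of a complete (3×3)-block is joined only to vertices of that block. We prove a stronger statement that needs two vertices instead of nine. With unrounded Euclidean distances, no tour edge crosses a unit grid segment whose endpoints both belong to the instance. This holds for all 3-optimal tours and in every dimension, and only vertices at distance less than √2 from one of the two endpoints must be grid points. In the plane, the statement fails for every longer segment between grid points, and it fails on the triangular lattice. The resulting reduction also applies to the soft-clustered vehicle-routing problem. For traveling salesman instances that contain each point of a (k×k)-grid independently with fixed probability 0 < p < 1, it lowers the expected number of remaining edges from Θ(k⁴) under the block rule to O(k²).

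*Key words:* traveling salesman problem, vehicle routing, square grid, edge elimination

## 1. Introduction

An instance of the *Euclidean traveling salesman problem* (EucTSP) is a finite set $P\subset\mathbb R^d$, $d\ge2$. The cost of an edge $\{p,q\}$ is the unrounded distance $|pq|$, and a shortest tour through $P$ is sought. A tour is *3-optimal* if it cannot be shortened by exchanging at most three edges. In the *soft-clustered vehicle-routing problem* (SoftCluVRP), capacitated vehicles start at a depot $0$ and serve customers that are partitioned into clusters. Each cluster is assigned to one vehicle, which may visit its customers in any order. Every route of an optimal solution is therefore an optimal tour through its own vertices.

Our starting point is Theorem 1 of Heßler and Irnich (2020). The *block neighbors* of $v\in\mathbb Z^2$ are the eight grid points surrounding it. If $P\subset\mathbb Z^2$ contains $v$ and all its block neighbors, then every optimal tour joins $v$ to two of them. We refer to the deletion of all other edges at $v$ as the *block rule*. This rule gives no information about $v$ once a single block neighbor is missing.

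We briefly review the other closely related results. Unless all vertices are collinear, an optimal planar tour is a simple polygon (Flood 1956). Bertagnon and Gavanelli (2026) use this fact for constraint propagation. Tests that exclude edges from optimal tours were given by Jonker and Volgenant (1984), Hougardy and Schroeder (2014), and Cook et al. (2023). These tests are evaluated instance by instance. Zhong (2018) proved that the Hougardy–Schroeder test succeeds on sufficiently long edges with a suitable pair of isolated vertices near their middle part. He deduced that it leaves a linear expected number of edges on random points in the unit square.

We take two tools from Hougardy and Schroeder (2014): their 3-exchange, and the idea of confining a tour neighbor to a cone by moving it onto a circle. The new ingredient is an estimate that covers all edge lengths and crossing angles, including crossings next to an endpoint of the edge.

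Our contributions are as follows:

1. We prove that no edge of a 3-optimal tour crosses a unit segment between two vertices, provided that these two vertices and those close to them are grid points. This contains the block rule and also eliminates edges between vertices that have no complete block.
2. For arbitrary point sets, we prove that an edge of a 3-optimal tour can cross the segment between mutual nearest neighbors only if it ends close to one of them.
3. On the planar square grid, we determine exactly which segments are never crossed by optimal tours. We also determine which block neighbors are needed to exclude long edges in a given octant.
4. We show that the new rule reduces random planar grid instances to linear expected size, whereas the block rule leaves quadratic size.

Section 2 states the main theorem and its consequences. Section 3 discusses its assumptions, Section 4 counts the remaining edges, and Section 5 concludes. The longer proofs are given in the Appendix.

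## 2. Reduction of the Edge Set

An edge $\{v,x\}$ *crosses* the segment $[r,s]$ if the closed segments $[v,x]$ and $[r,s]$ intersect and neither $v$ nor $x$ lies on the line through $r$ and $s$. The intersection point may be $r$ or $s$.

**Theorem 1.** *Let $P\subset\mathbb R^d$ be a EucTSP instance and let $r,s\in P$ with $|rs|=1$. Let $N$ be the set of vertices in $P\setminus\{r,s\}$ at distance less than $\sqrt2$ from $r$ or from $s$.*

*(a) If $\{r,s\}\cup N\subset\mathbb Z^d$, then no edge of a 3-optimal tour crosses $[r,s]$.*

*(b) If no vertex of $N$ is at distance less than $1$ from $r$ or from $s$, then every edge of a 3-optimal tour that crosses $[r,s]$ has an endpoint in $N$.*

The segment $[r,s]$ need not be part of the tour. We call the deletion of the edges excluded by part (a) the *crossing rule*. Part (b) involves no grid and applies, after scaling, to any two mutual nearest neighbors. It is reminiscent of the fact that mutual nearest neighbors are joined in a minimum-weight triangulation (Yang et al. 1994).

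Two block neighbors $r,s$ of $v$ with $|rs|=1$ span a closed 45° cone with apex $v$, which we call an *octant*. An edge at $v$ is *long* if its other endpoint is not a block neighbor of $v$.

**Corollary 1.** *Let $P\subset\mathbb Z^2$ contain $v$ and two block neighbors $r,s$ that span an octant. Then no 3-optimal tour has a long edge from $v$ into this octant.*

*Proof.* By symmetry, let $v=(0,0)$, $r=(1,0)$, and $s=(1,1)$. A long edge into the octant ends at a point $(a,b)$ with $a\ge2$ and $0\le b\le a$. It crosses $[r,s]$ at $(1,b/a)$. □

Applying Corollary 1 to all eight octants gives the theorem of Heßler and Irnich. Theorem 1 also has a global form. The *grid graph* of $P\subset\mathbb Z^2$ joins all vertices at distance one.

**Corollary 2.** *Let $P\subset\mathbb Z^2$ not be collinear. The union of an optimal tour and the grid graph of $P$ is a plane straight-line graph. In particular, every tour edge longer than one runs inside a single face of the grid graph.*

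*Proof.* The tour is a simple polygon, so no tour edge passes through a vertex or meets the interior of another tour edge. If a tour edge and a different grid edge share an interior point, they are therefore not collinear. Hence they cross, contrary to Theorem 1(a). □

For the SoftCluVRP, let $V_{h(i)}$ be the cluster containing vertex $i$, where the depot forms its own cluster.

**Corollary 3.** *Consider a SoftCluVRP instance on distinct points of $\mathbb Z^d$ with unrounded Euclidean costs. If an edge $\{i,j\}$ crosses a unit segment with both endpoints in $\{0\}\cup V_{h(i)}\cup V_{h(j)}$, then no optimal solution uses $\{i,j\}$.*

*Proof.* A route that uses $\{i,j\}$ visits both endpoints of the segment. By Theorem 1(a), it can be shortened by reordering its vertices, which preserves feasibility. □

## 3. Tightness of the Assumptions

The first two parts of the next proposition are converses to Theorem 1(a) and Corollary 1. The third shows that the grid assumption in Theorem 1(a) cannot be replaced by a minimum distance of one.

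**Proposition 1.**

*(a) Let $r,s\in\mathbb Z^2$ be distinct. There is an instance $P$ with $\{r,s\}\subset P\subset\mathbb Z^2$ in which an edge of an optimal tour crosses $[r,s]$ if and only if $|rs|>1$.*

*(b) Let $S$ be a set of block neighbors of $v\in\mathbb Z^2$, and let $r,s$ span an octant at $v$. There is an instance $P$ with $\{v\}\cup S\subset P\subset\mathbb Z^2$ in which an optimal tour has a long edge from $v$ into this octant if and only if $\{r,s\}\not\subset S$.*

*(c) There are 13 points of the triangular lattice with an optimal tour that crosses the segment between a closest pair.*

By part (c), an argument that uses only the minimum distance between vertices cannot prove Theorem 1(a).

## 4. Size of the Reduced Edge Set

The following comparison of the two rules is a grid counterpart of the analysis of Zhong (2018).

**Proposition 2.** *Fix $0<p<1$. Let the EucTSP instance $P$ contain each point of $\{1,\dots,k\}^2$, $k\ge2$, independently with probability $p$. The expected number of remaining edges is $\Theta(k^4)$ for the block rule and at most $4k^2/p^2$ for the crossing rule.*

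*Proof.* There are $\Theta(k^4)$ pairs of grid points with disjoint blocks. For each such pair, with probability at least $p^2(1-p^8)^2$ both points are present and neither has a complete block. This proves the first claim.

At most $4jk^2$ pairs have distance $j$ in the maximum norm. Consider one of them, say with horizontal distance $j$. The edge between its points crosses a vertical unit segment of the grid in each of the $j-1$ intermediate columns. It remains only if its own endpoints are present and none of these segments has both endpoints present. The points involved are all distinct, so the expected number of remaining edges is at most
$$\sum_{j\ge1}4jk^2\,p^2(1-p^2)^{j-1}=\frac{4k^2}{p^2}.\qquad\square$$

## 5. Conclusions

In a square grid instance, every unit segment between two vertices is a barrier for all 3-optimal tours. The (3×3)-block theorem is the case in which eight such barriers enclose a vertex. Using each barrier separately gives a stronger reduction for the EucTSP and the SoftCluVRP, and no longer segment of the planar grid has the same property.

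Like the block theorem, our results assume unrounded distances, so they do not cover benchmarks with rounded costs. For $d\ge3$, an edge can leave a block without meeting a unit segment, so Theorem 1 does not give a block theorem in those dimensions. We have not measured the effect of the reduction on computation times.

## Appendix

### Proof of Theorem 1:

In both parts, every vertex other than $r$ and $s$ has distance at least one from each of them. Suppose that an edge $\{v,x\}$ of a 3-optimal tour crosses $[r,s]$ at a point $c$. In part (b), suppose also that $v,x\notin N$. We derive a contradiction.

*Three exchanges.* Orient the tour so that $x$ follows $v$. Name $r$ and $s$ so that, starting from $x$, the tour reaches $r$ first. Let $y$ be the successor of $r$, let $z$ be the predecessor of $s$, and put $L=|vx|$. Reversing the subpath from $x$ to $r$, or the subpath from $x$ to $z$, does not shorten the tour. Hence
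$$L+|ry|\le|vr|+|xy|,\tag{1a}$$
$$L+|sz|\le|xs|+|vz|.\tag{1b}$$

We have $|vr|+|xs|<|vc|+|cr|+|xc|+|cs|=L+1$. The inequality is strict because $v$ and $x$ are off the line through $r$ and $s$. Thus (1a) excludes $y=s$, and the tour has the form
$$(v,x,\dots,r,y,\dots,z,s,\dots,v),$$
possibly with $y=z$. Comparison with the tour $(v,y,\dots,z,x,\dots,r,s,\dots,v)$ gives
$$L+|ry|+|sz|\le1+|vy|+|xz|.\tag{1c}$$

Let $\ell$ be the line through $v$ and $x$, and define
$$u=(x-v)/L,\qquad t=\langle r-s,u\rangle,\qquad\sigma=\sqrt{1-t^2}>0.$$
Let $\eta$ and $\eta'$ be the distances of $r$ and $s$ from $\ell$. Since $\ell$ meets $[r,s]$, we have $\eta+\eta'=\sigma$. With
$$A=|vy|-|ry|-\langle r-v,u\rangle,\qquad A'=|xz|-|sz|-\langle x-s,u\rangle,$$
inequality (1c) becomes
$$A+A'+t\ge-1.\tag{2}$$

We bound $A$ using (1a). Interchanging $(v,r,y)$ with $(x,s,z)$ turns (1a) into (1b) and $(A,\eta)$ into $(A',\eta')$, and it leaves $t$ unchanged. Each of the next three lemmas therefore also holds for $(A',\eta')$.

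*Shortening the edges.* Let $o$ be the orthogonal projection of $r$ onto $\ell$. It lies strictly between $v$ and $x$. Otherwise the distance from $r$ would be strictly monotone along $[v,x]$, giving $|rc|>\min\{|rv|,|rx|\}\ge1$.

Choose numbers $1\le a\le|rv|$, $1\le b\le|rx|$, and $1\le\rho\le|ry|$. Let $\tilde v\in[v,o]$, $\tilde x\in[o,x]$, and $\tilde y\in[r,y]$ be the points at distances $a$, $b$, and $\rho$ from $r$, respectively. Put
$$\alpha=|\tilde vo|=\sqrt{a^2-\eta^2},\qquad\beta=|o\tilde x|=\sqrt{b^2-\eta^2}.$$
Let $\varphi$ and $\psi$ be the angles that $\tilde v-r$ and $\tilde y-r$ make with $r-\tilde x$. Let $\chi$ be the angle between $\tilde v-r$ and $\tilde y-r$. Then
$$\chi\le\varphi+\psi,\qquad\varphi=\arcsin\frac\eta a+\arcsin\frac\eta b,\qquad\sin\varphi=\frac{\eta(\alpha+\beta)}{ab}.$$

**Lemma 1.** *For every such choice of $a,b,\rho$,*
$$|\tilde x\tilde y|\ge\alpha+\beta-a+\rho,\tag{3}$$
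$$A\le|\tilde v\tilde y|-\rho-\alpha.\tag{4}$$
*If moreover $\rho=a$ and $\sqrt2\,\eta\le\min\{a,b\}$, then*
$$A\le\frac{2\eta(\alpha+\beta)}b-a-\alpha.\tag{5}$$

*Proof.* We have $L=|v\tilde v|+\alpha+\beta+|\tilde xx|$ and $|ry|=\rho+|\tilde yy|$. Insert these into (1a), together with $|vr|\le|v\tilde v|+a$ and $|xy|\le|x\tilde x|+|\tilde x\tilde y|+|\tilde yy|$. This gives (3). Inequality (4) follows from $\langle r-v,u\rangle=|v\tilde v|+\alpha$ and $|vy|\le|v\tilde v|+|\tilde v\tilde y|+|\tilde yy|$.

If $\rho=a$, then (3) reads $|\tilde x\tilde y|\ge|\tilde x\tilde v|$, so $\psi\le\varphi$ by the law of cosines. The assumption on $\eta$ gives $\varphi\le\pi/2$. Hence $|\tilde v\tilde y|=2a\sin(\chi/2)\le2a\sin\varphi$, and (4) yields (5). □

Taking $a=b=\rho=1$ in (5) shows that
$$A\le-2\quad\text{if }\eta=0.\tag{6}$$

**Lemma 2.** *If $\eta>0$ and $|rv|,|rx|\ge\sqrt2$, then $A<2\sqrt2\,\eta-2$.*

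*Proof.* Choose $a=b=\sqrt2$ and $\rho=1$, so that $\alpha=\beta=\sqrt{2-\eta^2}\ge1$. By (4), it suffices to prove
$$|\tilde v\tilde y|<R:=\alpha-1+2\sqrt2\,\eta.$$
The function $R$ is positive and increasing for $0\le\eta\le1$, since its derivative is $2\sqrt2-\eta/\alpha$. For $\eta\ge0.8$ we obtain $R>2.42>1+\sqrt2\ge|\tilde v\tilde y|$.

Now let $\eta<0.8$, and put $\omega=\arcsin(\eta/\sqrt2)=\varphi/2$. The law of cosines gives
$$|\tilde x\tilde y|^2=(\sqrt2+1)^2-4\sqrt2\sin^2\frac\psi2,\qquad|\tilde v\tilde y|^2=(\sqrt2-1)^2+4\sqrt2\sin^2\frac\chi2.$$
By (3), $|\tilde x\tilde y|\ge2\alpha+1-\sqrt2>0$. Therefore
$$4\sqrt2\sin^2\frac\psi2\le4(\sqrt2-\alpha)(1+\alpha)=4\eta^2\,\frac{1+\alpha}{\sqrt2+\alpha}\le\sqrt2(1+\sqrt2)\,\eta^2.$$
It follows that $\sin^2(\psi/2)\le\frac{1+\sqrt2}2\sin^2\omega\le1.21\sin^2\omega$. Thus $\psi/2\le\omega_1:=\arcsin(1.1\sin\omega)$, where $\omega\le\omega_1<\pi/4$. Consequently,
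$$\sin\frac\chi2\le\sin(\omega+\omega_1)\le2.1\sin\omega\cos\omega=1.05\,\eta\alpha.$$
Since $4\sqrt2\cdot1.05^2<6.24$, expanding $R^2$ gives
$$R^2-|\tilde v\tilde y|^2\ge2(\sqrt2-\alpha)+7\eta^2+4\sqrt2\,\eta(\alpha-1)-6.24\,\eta^2(2-\eta^2).$$

For $\eta<0.8$, the quantity $\sqrt2-\alpha=\eta^2/(\sqrt2+\alpha)$ lies between $0.35\eta^2$ and $0.388\eta^2$. In particular, $4\sqrt2(\alpha-1)\ge2.34-2.2\eta^2$. Hence $R^2-|\tilde v\tilde y|^2\ge\eta\,q(\eta)$, where
$$\begin{aligned}q(\eta)&=6.24\eta^3-2.2\eta^2-4.78\eta+2.34\\&=(\eta-0.64)^2(6.24\eta+5.7)+\bigl(0.0872\eta^2-0.039904\eta+0.00528\bigr).\end{aligned}$$
This identity is exact, and the last quadratic has negative discriminant. Thus $q(\eta)>0$. □

*Conclusion for part (b).* As $v,x\notin N$, Lemma 2 or (6) applies to each of $A$ and $A'$. At least one of $\eta,\eta'$ is positive, so
$$A+A'+t<2\sqrt2\,\sigma+t-4\le3\sqrt{\sigma^2+t^2}-4=-1.$$
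This contradicts (2).

For part (a), we must also treat endpoints at distance one from $r$ or $s$. Define $g(t)=\sqrt{2-t^2}+\sqrt{1-t^2}$, which is decreasing on $[0,1]$.

**Lemma 3.** *Under the assumption of part (a), at least one of the following holds:*

*(i) $A\le2\sqrt2\,\eta-2+\max\{0,-t\}$, with strict inequality if $\eta>0$;*

*(ii) $\eta=t>0$ and $A\le(2t-1)g(t)+\sigma-\sqrt2$.*

*Proof.* By (6) and Lemma 2, we may assume that $\eta>0$ and that $v$ or $x$ is at distance less than $\sqrt2$ from $r$. This endpoint differs from $r$ by a signed coordinate vector. The vector is perpendicular to $s-r$, because the endpoint is off the line through $r$ and $s$.

In the plane containing $r,s,v,x$, we can thus choose coordinates with $r=(0,0)$, $s=(0,1)$, and $c=(0,h)$, $0<h\le1$, such that $v=(-1,0)$ or $x=(1,0)$. In both cases $\eta=h/\sqrt{1+h^2}\le1/\sqrt2$. We have $t=-\eta$ in the first case and $t=\eta$ in the second. The cases therefore exclude each other, and the other endpoint is at distance at least $\sqrt2$ from $r$. Moreover, $\sigma=\sqrt{1-\eta^2}$ and
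$$1-\sigma=\frac{\eta^2}{1+\sigma}\le(\sqrt2-1)\eta.\tag{7}$$

Case 1: $|rv|=1$. Choose $a=\rho=1$ and $b=\sqrt2$, so that $\alpha=\sigma<1$ and $\beta<\sqrt2$. By (5) and (7),
$$A<(2+\sqrt2)\eta-1-\sigma\le2\sqrt2\,\eta-2+\eta.$$
Since $\eta=-t$, this is (i).

Case 2: $|rx|=1$ and $|ry|\ge\sqrt2$. Choose $a=\rho=\sqrt2$ and $b=1$, so that $\beta=\sigma$ and $\alpha+\beta=g(t)$. Then (5) is (ii).

Case 3: $|rx|=1$ and $|ry|<\sqrt2$. Both $x-r$ and $y-r$ are signed coordinate vectors. Choose $a=\sqrt2$ and $b=\rho=1$. By (3),
$$|xy|\ge g(1/\sqrt2)-\sqrt2+1>1.5>\sqrt2,$$
which forces $y=2r-x$. This point has distance $2\eta$ from $\ell$, and its projection onto $\ell$ is $o-\sigma u$. Since $\tilde v=o-\alpha u$ with $\alpha>\sigma$, we get $|\tilde vy|\le\alpha-\sigma+2\eta$. Now (4) and (7) give
$$A\le2\eta-1-\sigma\le(1+\sqrt2)\eta-2,$$
which implies (i). □

*Conclusion for part (a).* Apply Lemma 3 to $A$ and to $A'$. There are three possibilities.

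First, let (i) hold for both. As one of $\eta,\eta'$ is positive,
$$A+A'+t<2\sqrt2\,\sigma+|t|-4\le-1.$$

Second, let (ii) hold for both. Then $\sigma=\eta+\eta'=2t$, so $t=1/\sqrt5$ and $g(t)=\sqrt5$. Hence
$$A+A'+t\le4-\sqrt5-2\sqrt2<-1.$$

Third, by symmetry, let (ii) hold for $A$ and (i) for $A'$. Then $t>0$ and $\eta'=\sigma-t$. Put $g_0=g(1/2)=(\sqrt7+\sqrt3)/2=2.18890\ldots$ Since $g$ is decreasing, $(2t-1)g(t)\le(2t-1)g_0$ holds on both sides of $t=1/2$. With the Cauchy–Schwarz inequality, we obtain
$$\begin{aligned}A+A'+t&\le(2g_0+1-2\sqrt2)\,t+(1+2\sqrt2)\,\sigma-(g_0+\sqrt2+2)\\&<\sqrt{2.55^2+3.829^2}-5.603\\&<4.601-5.603<-1.\end{aligned}$$

Each possibility contradicts (2), which proves the theorem. □

### Proof of Proposition 1:

(a) Theorem 1(a) covers $|rs|=1$. For $|rs|=\sqrt2$, the tour $T_2$ in the proof of part (b) crosses the segment from $(1,0)$ to $(0,1)$. Otherwise we may assume $r=(0,0)$ and $s=(a,b)$ with $a\ge2$ and $0\le b\le a$. Let $P$ consist of the grid points on the boundary of the simple polygon with corners
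$$(0,-2),\ (0,b+1),\ (1,b+1),\ (1,-1),\ (a,-1),\ (a,b+1),\ (a+1,b+1),\ (a+1,-2).$$
The boundary is a tour consisting of unit edges and is therefore optimal. It visits $r$ and $s$, and one of its edges in column 1 crosses $[r,s]$.

(b) Corollary 1 covers $\{r,s\}\subset S$. For the converse, let $v=(0,0)$, $r=(1,0)$, $s=(1,1)$, and $x=(2,1)$. Consider the tours
$$T_1=\bigl(v,x,s,(0,1),(-1,1),(-1,0),(-1,-1),(0,-1),(1,-1),v\bigr),$$
$$T_2=\bigl(v,x,r,(1,-1),(0,-1),(-1,-1),(-1,0),(-1,1),(0,1),v\bigr).$$
The first visits all block neighbors except $r$, and the second all except $s$. Both use the long edge $\{v,x\}$ and have length $\Lambda=7+\sqrt2+\sqrt5<8+2\sqrt2$. It remains to show that each is optimal for its nine vertices.

Call an edge *even* if its squared length is even. An edge changes the parity of the coordinate sum exactly if it is not even. Hence a tour with nine edges has an odd number of even edges.

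Suppose that a tour has an edge of length at least $\sqrt5$. Either this edge is even and has length at least $\sqrt8$, or another edge is even and has length at least $\sqrt2$. In both cases the tour has length at least $\Lambda$.

In any other tour, $x$ is joined to $(0,1)$ by an edge of length 2, and to whichever of $r,s$ is present.

- If $r$ is present, both edges at $x$ are even. A third even edge exists, so the length is at least $8+2\sqrt2$.
- If $s$ is present, its second edge cannot lead to $(0,1)$, as this would close a triangle. That edge thus has length at least $\sqrt2$. The vertex $(1,-1)$ has only one vertex at distance one, so it also has an edge of length at least $\sqrt2$. If these two edges differ, the tour has length at least $8+2\sqrt2$. If they coincide, the edge has length 2 and the tour has length at least 11.

(c) Identify the plane with $\mathbb C$ and let $\zeta=e^{i\pi/3}$. Put $x=0$, $r=1$, $s=\zeta$, and $v=1+\zeta$. The tour
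$$\bigl(v,\,x,\,s,\ \zeta+\zeta^2,\ 2\zeta^2,\ \zeta^2+\zeta^3,\ 2\zeta^3,\ \zeta^3+\zeta^4,\ 2\zeta^4,\ \zeta^4+\zeta^5,\ 2\zeta^5,\ \zeta^5+1,\ r,\,v\bigr)$$
consists of twelve unit edges and the edge $\{v,x\}$ of length $\sqrt3$, which crosses the unit segment $[r,s]$. All distances in the lattice equal 1 or are at least $\sqrt3$, so a shorter tour would use unit edges only. However, $r$ and $s$ are the only vertices at distance one from $v$, and likewise from $x$. A tour of unit edges would thus contain the cycle $(v,r,x,s,v)$, which is impossible. □

## References

Alessandro Bertagnon and Marco Gavanelli. Enhanced filtering algorithms for the Euclidean traveling salesperson problem and its variants in constraint logic programming. arXiv:2608.10881, 2026.

William Cook, Keld Helsgaun, Stefan Hougardy, and Rasmus T. Schroeder. Local elimination in the traveling salesman problem. arXiv:2307.07054, 2023.

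Merrill M. Flood. The traveling-salesman problem. *Operations Research*, 4(1):61–75, 1956.

Katrin Heßler and Stefan Irnich. A branch-and-cut algorithm for the soft-clustered vehicle-routing problem. Discussion Paper 2001, Gutenberg School of Management and Economics, Johannes Gutenberg University Mainz, 2020.

Stefan Hougardy and Rasmus T. Schroeder. Edge elimination in TSP instances. arXiv:1402.7301, 2014.

Roy Jonker and Ton Volgenant. Nonoptimal edges for the symmetric traveling salesman problem. *Operations Research*, 32(4):837–846, 1984.

Bo-Ting Yang, Yin-Feng Xu, and Zhao-Yong You. A chain decomposition algorithm for the proof of a property on minimum weight triangulations. In *Algorithms and Computation (ISAAC 1994)*, volume 834 of *Lecture Notes in Computer Science*. Springer, 1994.

Xianghui Zhong. Probabilistic analysis of edge elimination for Euclidean TSP. arXiv:1809.10469, 2018.
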